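\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\gen}{\mathcal{G}}
\newcommand{\supp}[1]{\mathsf{supp}(#1)}
\newcommand{\GC}{\mathsf{GC}_{\alpha}(\calH,\calA)}
\newcommand{\cl}[1]{\langle #1\rangle_{\calH}}

\title{A Short Proof of the Characterization of\\ Representative Uniform Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peale, Raman and Reingold (2025) proved that a hypothesis class can be uniformly generated with proportional representation of a countable partition exactly when its group closure dimension is finite. We give a short, self-contained proof of the full theorem. The group proportions available to a generator are the probability vectors in a box, and the two clauses defining the dimension are the two ways in which this box can fail to contain one. This observation replaces the case analyses in both directions of the original proof and gives the exact sample complexity. We also recover the characterization of non-uniform generation and determine which countable classes can be generated in the limit with representation. For overlapping groups, we show that the finite support assumption of Peale et al.\ needs a correction.
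\end{abstract}

\section{Introduction}

A generative model should produce valid examples that it has not been shown. Kleinberg and Mullainathan \cite{KM24} turned this goal into a game: an adversary lists the strings of an unknown language, and a generator must eventually output only unseen strings of that language. Li, Raman and Tewari \cite{LRT24} asked when the number of distinct examples needed can be bounded in advance, and showed that the answer is governed by a combinatorial parameter, the closure dimension.

A generator can win this game while ignoring most of the variety in its data. To rule this out, Peale, Raman and Reingold \cite{PRR25} fix a collection of groups and ask for \emph{representative generation}. At each step the generator outputs a distribution, and the probability of each group must be within $\alpha$ of that group's share of the data. Their main theorem characterizes representative uniform generation by the \emph{group closure dimension}. The definition of this dimension has two clauses of rather different appearance, and each direction of their proof is a case analysis. We show that both clauses, and both directions, come from a single computation.

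\subsection{Main Contributions}

\paragraph{Representative Uniform Generation.}
Our main contribution is a simpler proof of the following result, which is Theorem~16 of \cite{PRR25}. (We use the numbering of the arXiv version.)

\begin{informal}[Informal Statement of Theorem~\ref{thm:main}]
For any hypothesis class, countable partition and tolerance $\alpha>0$, finiteness of the group closure dimension at scale $\alpha$ is necessary and sufficient for $\alpha$-representative uniform generation.
\end{informal}

Consistency and representation together confine the probability of each group to an interval $[\ell_i,u_i]$, and the lower endpoints sum to at most $1$. A suitable distribution therefore exists unless some interval is empty or the upper endpoints sum to less than $1$. These two failures are exactly the two clauses of the dimension. The whole proof is in Section~\ref{sec:uniform} and uses no outside result.

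\paragraph{Non-uniform Generation and Generation in the Limit.}
The remaining results are by-products and play no part in that proof. One further generator gives the characterization of representative non-uniform generation from \cite{PRR25} (Theorem~\ref{thm:nonuniform}) and a characterization of representative generation in the limit for countable classes (Theorem~\ref{thm:limit}). Both allow overlapping groups. Theorem~20 of \cite{PRR25}, on generation in the limit under a finite support assumption, is false as stated for overlapping groups (Lemma~\ref{lem:counter}). Theorem~\ref{thm:limit} includes a corrected version.

\section{Related Works}

\paragraph{Language Generation.}
The closure dimension characterization of \cite{LRT24} rests on the principle that a generator which is correct for every hypothesis consistent with the data must generate from their intersection. Our Lemma~\ref{lem:reduction} is this principle for distributions, and it is implicit in \cite{PRR25}. The description of non-uniform generation by increasing unions is also due to \cite{LRT24}. The generator in Appendix~\ref{app:nonuniform}, which satisfies as long an initial segment of the class as it can, adapts the algorithms of \cite{LRT24} and of Charikar and Pabbaraju \cite{CP25a}.

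\paragraph{Representative Generation.}
The model, the dimension and the statement of the main theorem all belong to \cite{PRR25}, and our feasible samples are modeled on their feasible hypotheses. Their Appendix~B is the only written proof of the theorem for countable partitions that we know of, and Remark~\ref{rem:compare} compares it with ours. The closest later work is \cite[Section~5]{CP25b}, which uses a related notion of group scarcity to study Pareto-optimal non-uniform generation for finite partitions. The criterion for a box to contain a probability vector is standard. What we add is the observation that the group closure dimension is an instance of it.

\paragraph{Formalization.}
Li and Zhang \cite{LZ26} have formalized results from thirty papers in this area in Lean, and they report that several published claims fail as stated. We have not compared our arguments with their Lean sources, and we claim no priority for the correction in Section~\ref{sec:limit}.

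\section{Preliminaries}

Let $\calX$ be a countable set and $\calH\subseteq\{0,1\}^{\calX}$ a hypothesis class, possibly uncountable. Write $\supp{h}=\{x:h(x)=1\}$. As in \cite{PRR25}, we assume throughout that $\supp{h}$ is infinite for every $h\in\calH$. Let $\calA=\{A_i\}_{i\in I}$ be a finite or countably infinite collection of subsets of $\calX$, called \emph{groups}.

A \emph{sample} is a finite nonempty set $F\subseteq\calX$. It is \emph{realizable} if $F\subseteq\supp{h}$ for some $h\in\calH$, and in that case its \emph{closure} is
\[
\cl{F}:=\bigcap\{\supp{h}: h\in\calH,\ F\subseteq\supp{h}\}.
\]
For a stream $x_1,x_2,\dots$, in which repetitions are allowed, we write $F_t=\{x_1,\dots,x_t\}$.

\subsection{Generators}

A \emph{generator} $\gen$ maps each finite sequence $x_{1:t}$ to a probability distribution on $\calX$.

\begin{definition}[Representation and Consistency]
A distribution $\mu$ \emph{$\alpha$-represents} a sample $F$ if
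\[
\Bigl|\mu(A_i)-\frac{|F\cap A_i|}{|F|}\Bigr|\le\alpha\qquad\text{for all } i\in I.
\]
A generator is \emph{$\alpha$-representative} if $\gen(x_{1:t})$ $\alpha$-represents $F_t$ for all streams and all $t\ge1$. It is \emph{consistent with $h$ at time $t$} if $\gen(x_{1:t})$ is supported in $\supp{h}\setminus F_t$.
\end{definition}

The uniform distribution on $F$ $\alpha$-represents $F$ for every $\alpha$.

\subsection{Representative Generation}

Call an integer $d\ge1$ a \emph{threshold} of $\gen$ for $h$ if, on every stream in $\supp{h}$, the generator is consistent with $h$ whenever $|F_t|\ge d$. Since $|F_t|$ grows by at most one per step, the following definitions agree with those of \cite{PRR25}.

\begin{definition}[Representative Generatability]
The pair $(\calH,\calA)$ is \emph{$\alpha$-representatively uniformly generatable} if some $\alpha$-representative generator has a common threshold for all $h\in\calH$. The pair is
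\begin{itemize}
\item \emph{representatively uniformly generatable} if this holds for every $\alpha>0$;
\item \emph{representatively non-uniformly generatable} if, for every $\alpha>0$, some $\alpha$-representative generator has a threshold $d_h$ for each $h\in\calH$;
\item \emph{representatively generatable in the limit} if, for every $\alpha>0$, some $\alpha$-representative generator is consistent with $h$ at all sufficiently large times, for every $h\in\calH$ and every enumeration of $\supp{h}$.
\end{itemize}
\end{definition}

\section{Characterizing Representative Uniform and Non-uniform Generation}

\subsection{Representative Uniform Generation}\label{sec:uniform}

We begin by recalling the dimension.

\begin{definition}[Group Closure Dimension {\cite[Definition~15]{PRR25}}]\label{def:gc}
Let $\calA$ be a partition of $\calX$ and $\alpha>0$. For a realizable sample $F$, put
\[
p_i:=\frac{|F\cap A_i|}{|F|},\qquad S:=\{i\in I: A_i\cap(\cl{F}\setminus F)=\emptyset\}.
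\]
Then $\GC$ is the supremum of $|F|$ over the realizable samples for which
\[
\text{(1)}\quad p_i>\alpha\ \text{ for some } i\in S,
\qquad\text{or}\qquad
\text{(2)}\quad \alpha\,|I\setminus S|<\sum_{i\in S}p_i.
\]
Here $\alpha\cdot\infty=\infty$, and the dimension is $0$ if there is no such sample.
\end{definition}

\begin{theorem}[Characterization of $\alpha$-Representative Uniform Generatability]\label{thm:main}
Let $\calA$ be a finite or countably infinite partition of $\calX$, and let $\alpha>0$. Then $(\calH,\calA)$ is $\alpha$-representatively uniformly generatable if and only if $\GC<\infty$. In that case the least achievable common threshold is $\GC+1$.
\end{theorem}

In particular, representative uniform generatability is equivalent to finiteness of the dimension at every scale. To prove the theorem, we express both of its sides through one property of a sample.

\begin{definition}[Feasible Sample]
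A sample $F$ is \emph{$\alpha$-feasible} for $\calH$ if it is realizable and is $\alpha$-represented by some distribution supported in $\cl{F}\setminus F$. We call such a distribution a \emph{witness}.
\end{definition}

\begin{lemma}\label{lem:reduction}
For any collection of groups, an $\alpha$-representative generator with common threshold $d$ exists if and only if every realizable sample of size at least $d$ is $\alpha$-feasible.
\end{lemma}

\begin{proof}
Given such a generator and such a sample $F$, run the generator on a fixed listing of $F$. For every $h\in\calH$ with $F\subseteq\supp{h}$, this listing begins a stream in $\supp{h}$, so the output is supported in $\supp{h}\setminus F$. The output is therefore a witness for $F$.

Conversely, output a witness for $F_t$ if there is one, and the uniform distribution on $F_t$ otherwise. This generator is $\alpha$-representative. It has threshold $d$ for every $h\in\calH$, because $F_t\subseteq\supp{h}$ implies $\cl{F_t}\subseteq\supp{h}$.
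\end{proof}

\begin{lemma}\label{lem:box}
If $\calA$ is a partition, a realizable sample $F$ is $\alpha$-feasible if and only if it satisfies neither \textup{(1)} nor \textup{(2)}.
\end{lemma}

\begin{proof}
As $\mu$ ranges over the distributions supported in $\cl{F}\setminus F$, the vector $(\mu(A_i))_{i\in I}$ ranges over all probability vectors $q$ that vanish on $S$. Indeed, to obtain $q$, place mass $q_i$ on one point of $A_i\cap(\cl{F}\setminus F)$ for each $i\notin S$. So $F$ is $\alpha$-feasible exactly when some probability vector lies in the box $\ell\le q\le u$, where
\[
\ell_i:=\max\{p_i-\alpha,0\},\qquad u_i:=(p_i+\alpha)\,\mathbf{1}[i\notin S].
\]
We claim that this happens exactly when
\begin{equation}\label{eq:box}
\ell\le u\qquad\text{and}\qquad\sum_i u_i\ge1.\tag{$*$}
\end{equation}
Necessity is immediate. For sufficiency, note that $\sum_i\ell_i\le\sum_i p_i=1$. If $\sum_i u_i=\infty$, lower all but finitely many $u_i$ to $\ell_i$, keeping the sum at least $1$. The coordinate sum is now finite and affine on the segment from $\ell$ to $u$, so it equals $1$ at some point of that segment.

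The first condition in \eqref{eq:box} says that $p_i\le\alpha$ for all $i\in S$, which is the negation of (1). The second is the negation of (2), because the vector $u$ defined in the first display has
\[
\sum_i u_i=1-\sum_{i\in S}p_i+\alpha\,|I\setminus S|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:box}, $\GC$ is the supremum of the sizes of the realizable samples that are not $\alpha$-feasible. By Lemma~\ref{lem:reduction}, a common threshold $d$ is therefore achievable if and only if $d>\GC$.
\end{proof}

\begin{remark}[Comparison with the Original Proof]\label{rem:compare}
For necessity, \cite{PRR25} choose a target and a stream according to the generator's behavior, and then treat three cases: an output outside the closure, clause (1), and clause (2). For sufficiency, they define a generator with four branches. The last branch builds an incomplete measure and completes it by one of two redistribution procedures, according to whether $\sum_{i\in S}p_i$ exceeds $\alpha$.

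We keep the closure argument, and our sum $\sum_i u_i$ appears as an upper bound in their third case. The saving comes from using this bound as part of an equivalence. Sufficiency then needs no redistribution procedure and no separate check of the error in each group, and the generator refers to neither $S$ nor the dimension. Finite and infinite partitions, and the extremes $S=\emptyset$ and $S=I$, are covered by the same lines.
\end{remark}

\subsection{Representative Non-uniform Generation}

Lemma~\ref{lem:reduction} does not need disjoint groups, and neither does the next result. For partitions it is Theorem~17 of \cite{PRR25}.

\begin{theorem}[Characterization of Representative Non-uniform Generatability]\label{thm:nonuniform}
For any collection of groups, $(\calH,\calA)$ is representatively non-uniformly generatable if and only if, for every $\alpha>0$, the class $\calH$ is the union of a chain $\calH_1\subseteq\calH_2\subseteq\cdots$ in which each $(\calH_j,\calA)$ is $\alpha$-representatively uniformly generatable.
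\end{theorem}

The generator plays a witness for the last class among $\calH_1,\dots,\calH_{|F_t|}$ that has one. Appendix~\ref{app:nonuniform} gives the proof.

\section{Representative Generation in the Limit}\label{sec:limit}

In this section the groups may overlap. Following \cite[Definitions~18 and~19]{PRR25}, say that $\calH$ has \emph{finite support} if $f_{h,\calA}<\infty$ for every $h\in\calH$. Here $f_{h,\calA}$ is the sum of $|\supp{h}\cap\bigcap_{A\in\mathcal{B}}A|$ over all subcollections $\mathcal{B}\subseteq\calA$ for which this intersection is finite. Their Theorem~20 states that countable classes with finite support are representatively generatable in the limit. Taking complements in the growing-blocks construction of their Lemma~2, and adding an infinite common part, gives a counterexample.

\begin{lemma}[Insufficiency of Finite Support]\label{lem:counter}
There are a class $\calH=\{h\}$ and a countable collection $\calA$ covering $\calX$ such that $f_{h,\calA}=0$ but $(\calH,\calA)$ is not representatively generatable in the limit.
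\end{lemma}

\begin{proof}
Let $\supp{h}=\calX$. List $\calX$ without repetition as $c_1,B_1,c_2,B_2,\dots$, where each $c_i$ is a point and each $B_i$ is a finite block with at least $i$ times as many points as precede it. Let $A_i=\calX\setminus B_i$. These groups cover $\calX$. Every intersection of groups contains all the points $c_j$, so $f_{h,\calA}=0$.

When the last point of $B_i$ has been listed, $A_i$ makes up at most a $1/(i+1)$ fraction of the sample. Yet every unseen point lies in $A_i$. A consistent output thus has error at least $i/(i+1)$ on $A_i$, so for any $\alpha<1$ an $\alpha$-representative generator is inconsistent infinitely often.
\end{proof}

The gap is in Step~3 of the proof of their Lemma~4. That step needs an unseen point in \emph{exactly} the same groups as a given point, whereas the assumption supplies one in \emph{at least} those groups. Their replacement argument works once the assumption is phrased in terms of exact membership.

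\begin{definition}[Cells]
The \emph{cells} of a set $C\subseteq\calX$ are its equivalence classes under the relation of belonging to exactly the same groups. Let $e(C)$ be the number of points of $C$ that lie in finite cells.
\end{definition}

\begin{theorem}\label{thm:limit}
Let $\calH$ be countable. Then $(\calH,\calA)$ is representatively generatable in the limit if and only if $(\{h\},\calA)$ is for every $h\in\calH$. This holds in particular if $e(\supp{h})<\infty$ for every $h\in\calH$.
\end{theorem}

For a partition we have $e(\supp{h})=f_{h,\calA}$, and for finitely many groups $e(\supp{h})$ is always finite. In both settings we therefore recover Theorem~20 of \cite{PRR25} as stated. The proof, in Appendix~\ref{app:limit}, reuses the generator of Theorem~\ref{thm:nonuniform} and does not need critical hypotheses.

\section{Discussion and Future Directions}

The group closure dimension measures how large a realizable sample can be while its box of admissible proportions contains no probability vector. We mention two directions suggested by this reading.

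\paragraph{Other Tolerances.}
The proof of Lemma~\ref{lem:box} is unchanged if group $i$ has its own tolerance $\alpha_i\ge0$. The clauses become ``$p_i>\alpha_i$ for some $i\in S$'' and ``$\sum_{i\notin S}\alpha_i<\sum_{i\in S}p_i$.'' It would be interesting to know which constraints that couple several groups admit an equally explicit criterion.

\paragraph{Overlapping Groups.}
Lemma~\ref{lem:reduction} reduces uniform generation with overlapping groups to a convex feasibility problem for each sample. The attainable proportions no longer form a face of a simplex, however, and we do not know a purely combinatorial replacement for (1) and (2).

\appendix

\section{Proof of Theorem~\ref{thm:nonuniform}}\label{app:nonuniform}

\begin{lemma}\label{lem:chain}
For every chain $\calH_1\subseteq\calH_2\subseteq\cdots$ and every $\alpha>0$, there is an $\alpha$-representative generator with the following property. If $h\in\calH_j$, $F_t\subseteq\supp{h}$, $|F_t|\ge j$, and $F_t$ is $\alpha$-feasible for $\calH_j$, then the generator is consistent with $h$ at time $t$.
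\end{lemma}

\begin{proof}
Take the largest $n\le|F_t|$ such that $F_t$ is $\alpha$-feasible for $\calH_n$, and output a witness. If there is no such $n$, output the uniform distribution on $F_t$. Either output $\alpha$-represents $F_t$. Under the stated conditions $n$ exists and $n\ge j$, so $h\in\calH_n$ and $\langle F_t\rangle_{\calH_n}\subseteq\supp{h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonuniform}]
Fix $\alpha>0$. If an $\alpha$-representative generator has thresholds $d_h$, then it has common threshold $j$ on $\calH_j:=\{h\in\calH:d_h\le j\}$, and these classes form the required chain.

Conversely, suppose that a common threshold $d_j$ is achievable for each $\calH_j$. By Lemma~\ref{lem:reduction}, the generator of Lemma~\ref{lem:chain} has threshold $\max\{j,d_j\}$ for every $h\in\calH_j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

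\begin{proof}
A generator for $\calH$ also serves each $\{h\}\subseteq\calH$. For the converse, fix $\alpha>0$, list $\calH$ as $h_1,h_2,\dots$ (with repetitions if it is finite), and use the generator of Lemma~\ref{lem:chain} for the chain $\calH_j=\{h_1,\dots,h_j\}$.

Consider an enumeration of $\supp{h_j}$. For all large $t$ we have $|F_t|\ge j$, and $F_t$ is $\alpha$-feasible for $\{h_j\}$, since a successful generator for $\{h_j\}$ outputs a witness. As in \cite{KM24}, each $h_i$ with $i\le j$ and $\supp{h_j}\not\subseteq\supp{h_i}$ is eventually contradicted by the data. Hence $\langle F_t\rangle_{\calH_j}=\supp{h_j}$ for all large $t$. From some time on, $F_t$ is thus $\alpha$-feasible for $\calH_j$, and Lemma~\ref{lem:chain} gives consistency.

For the last assertion, let $C=\supp{h}$ with $e(C)<\infty$, and let $F\subseteq C$ be a sample. Choose a map $\varphi:F\to C\setminus F$ that sends each point lying in an infinite cell of $C$ to an unseen point of the same cell, and is arbitrary elsewhere. If $x$ is uniform on $F$, then $x$ and $\varphi(x)$ lie in exactly the same groups except with probability at most $e(C)/|F|$. The law of $\varphi(x)$ is therefore a witness for $F$ with respect to $\{h\}$ once $|F|\ge e(C)/\alpha$. By Lemma~\ref{lem:reduction}, $(\{h\},\calA)$ is representatively uniformly generatable, and hence representatively generatable in the limit.
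\end{proof}

\end{document}
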